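\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Polynomially many residual signs locate the solution\\ of the extended vertical LCP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, by combining the row $\mathcal W$-property with Borsuk's antipodal theorem, we prove that the solution of an extended vertical LCP of order $n$ can be located to within $\eps$ from the signs of its residual at
\[
O\big(n^{3}\log(n\kappa R/\eps)\big)
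\]
points. Here $R$ bounds the solution and $\kappa$ is the condition number given by the usual global error bound. The count does not depend on the number of blocks, which may be infinite, and the method is given neither the matrices nor the source terms. For integer data with $L$ bits per entry, $O(n^3L)$ sign vectors determine the solution exactly. The result extends to nonlinear equations. When the matrices are known, $O(n\log(\kappa R/\eps))$ sign vectors suffice, which generalizes the query bound of Chen, Li and Yannakakis for maximum-norm contractions. We also show that a global error bound without the row $\mathcal W$-property can leave exponentially many evaluations necessary. The upper bounds count evaluations only; we do not choose the points in polynomial time.
\end{abstract}

\section{Introduction}

Let $A_j\in\R^{n\times n}$ and $q_j\in\R^n$ for $j\in J=\{0,1,\ldots,k\}$. The extended vertical linear complementarity problem (EVLCP) asks for $x\in\R^n$ with
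\begin{equation}\label{eq:evlcp}
r(x):=\min_{j\in J}\,(A_jx+q_j)=0,
\end{equation}
the minimum being taken in each component. The choice $A_0=I$, $q_0=0$ gives the vertical LCP of Cottle and Dantzig \cite{CD}, and with $k=1$ it gives the standard LCP. In discrete Bellman equations $j$ is a control, so there may be far more blocks than unknowns. We therefore also allow $J$ to be a compact metric space on which $A_j$ and $q_j$ are continuous.

Let $K_i$ be the convex hull of the $i$-th rows of the matrices $A_j$, and let $\M$ be the set of matrices whose $i$-th row lies in $K_i$ for every $i$. For finite $J$, these are the matrices $\sum_jD_jA_j$ with $D_j\ge0$ diagonal and $\sum_jD_j=I$. The family $\mathbf A=(A_j)$ has the \emph{row $\mathcal W$-property} if
\[
\min_jA_jv\le0\le\max_jA_jv\quad\Longrightarrow\quad v=0,
\]
that is, if every $M\in\M$ is nonsingular. For finite $J$ this is equivalent to unique solvability of \eqref{eq:evlcp} for all source terms \cite{GS,SG}.

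Error bounds use the residual to locate the solution $x^*$. For the LCP with a $P$-matrix they were given by Mathias and Pang \cite{MP} and by Chen and Xiang \cite{CX}. Zhang, Chen and Xiu \cite{ZCX} treated the EVLCP by rearranging the rows of the blocks. Wu and Wang \cite{WW}, seeking to avoid the growth of this construction with $k$ and $n$, used the identity
\begin{equation}\label{eq:mv}
r(x)-r(z)=M(x-z)\quad\mbox{for some }M\in\M
\end{equation}
to obtain
\begin{equation}\label{eq:eb}
\|x-x^*\|\le\max_{M\in\M}\|M^{-1}\|\;\|r(x)\|.
\end{equation}
Fix numbers $\alpha,\beta,R$ with
\begin{equation}\label{eq:par}
\|M\|\le\alpha,\quad\|M^{-1}\|\le\beta\quad(M\in\M),\qquad\|x^*\|\le R,
\end{equation}
and put $\kappa=\alpha\beta\ge1$. The estimate \eqref{eq:eb} can overstate the error by the factor $\kappa$, which may be exponential in the length of the data.

This raises the question of how much of the loss can be recovered by evaluating the residual again. How many evaluations are needed to locate $x^*$ to within $\eps$, and must their number grow with $k$, or like a power of $\kappa$? For convex minimization the corresponding question was answered by the method of centers of gravity \cite{Levin,Newman}. Here there is no objective function, the points compatible with one evaluation form a nonconvex set, and $x-tr(x)$ need not be a contraction for any $t>0$.

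Our main result, Theorem \ref{thm:main}, is that
\begin{equation}\label{eq:intro}
O\big(n^3\log(n\kappa R/\eps)\big)
\end{equation}
evaluations suffice for every EVLCP with the row $\mathcal W$-property. Only the signs of the residual are used, and the method knows nothing about the problem beyond $n$ and the bounds \eqref{eq:par}. Theorem \ref{thm:exact} gives the exact solution for integer data. Theorems \ref{thm:main} and \ref{thm:known} also treat nonlinear maps that satisfy \eqref{eq:mv}. Theorem \ref{thm:lower} shows that the error bound by itself does not account for these results.

We know of no earlier bound for this class that is polynomial in $n$ and $\log(\kappa R/\eps)$ and independent of $k$. Nested bisection, as in \cite{FGMS}, has $n$ in the exponent. Interior point methods use the matrices, and their guarantees are polynomial in a condition measure, the handicap, rather than in its logarithm \cite{NV,MVV}. Clarkson's sampling method \cite{Clarkson,GMRS} and the reduction to the $P$-matrix LCP in \cite{BFG} work through the list of all rows. The closest results concern contractions. Chen, Li and Yannakakis \cite{CLY} proved that polynomially many queries suffice in the maximum norm, and Haslebacher, Lill, Schnider and Weber \cite{HLSW} extended this to all $\ell_p$ norms. Polynomial running time is now known for each fixed $p$ \cite{OpenAI,Fearnley,FK}.

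Two ingredients of our proof come from this literature. One is to choose a balanced query by a topological theorem \cite{CLY,HLSW}. The other is multiplicative reweighting \cite{Clarkson}; see \cite{FK} for a product potential of the kind used below and \cite{OpenAI,Fearnley} for the use of medians. The contraction methods rely on a known geometry of the problem. In \eqref{eq:evlcp} that geometry is unknown and may have arbitrarily many parameters. We deal with this by tracking only one row of each equation, a row active at $x^*$, and by querying antipodal pairs when no balanced point exists.

The paper is arranged as follows. Section 2 examines what the old error bound can and cannot give. Section 3 proves the new bounds, Section 4 gives examples, and Section 5 concludes.

Unless stated otherwise, $\|\cdot\|$ is the maximum norm or its induced matrix norm. We write $\one$ for the vector of ones, $t_+=\max(t,0)$ and $c(t)=\min(1,t_+)$. For $v\in\R^n$, put
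\[
\lo_i(v)=\min_{a\in K_i}av,\qquad\hi_i(v)=\max_{a\in K_i}av=-\lo_i(-v).
\]
A \emph{sign oracle with tolerance $\delta\ge0$} for a map $F:\R^n\to\R^n$ answers a query $x$ with any $\sigma(x)\in\{-1,+1\}^n$ such that $\sigma_i(x)F_i(x)\ge-\delta$ for all $i$. It is \emph{exact} if $\delta=0$.

\section{Limits of the old error bound}

We first note that the two known forms of the bound coincide. This was observed numerically and left open in \cite{WW}. A \emph{row rearrangement} $\mathbf A'$ of $\mathbf A$ is obtained by permuting, separately for each $i$, the $i$-th rows among the blocks.

\begin{prop}
Let $J=\{0,\ldots,k\}$ with $k\ge1$, and let $\mathbf A$ have the row $\mathcal W$-property. In every induced norm,
\[
\max_{M\in\M}\|M^{-1}\|=\max_{\mathbf A'}\,\max_{j<l}\,\max_{D}\big\|((I-D)A'_j+DA'_l)^{-1}\big\|,
\]
where $D$ ranges over the diagonal matrices with entries in $[0,1]$.
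\end{prop}

\begin{proof}
Every matrix inverted on the right belongs to $\M$. Conversely, let $\gamma$ be the right side, and fix $M\in\M$ and $v\in\R^n$. Rearrange the rows so that $(A'_0v)_i=\lo_i(v)$ and $(A'_1v)_i=\hi_i(v)$ for all $i$. Since $(Mv)_i$ lies between these numbers, $Mv=((I-D)A'_0+DA'_1)v$ for some $D$. Hence $\|v\|\le\gamma\|Mv\|$.
\end{proof}

One might expect a global error bound to be all that \eqref{eq:intro} requires. This is false, even if the bound holds between every pair of points and the full value of the residual is available.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that, for every $n\ge2$, there is a finite family of EVLCPs of order $2n$ with the following properties.
\begin{enumerate}
\item[(i)] Each member has finitely many blocks and a unique solution. Its data are integers. The data and the solution are bounded by $2^{Cn^3}$, and
\[
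\|\xi-\zeta\|\le2^{Cn^3}\|r(\xi)-r(\zeta)\|\qquad(\xi,\zeta\in\R^{2n}).
\]
\item[(ii)] Every deterministic or randomized algorithm that evaluates $r$ at fewer than $2^n-1$ points has, on some member, probability at most $1/4$ of returning a point within distance $1$ of the solution.
\end{enumerate}
\end{theorem}

We construct a homeomorphism that hides $2^n-1$ numbers and discloses them one at a time. The idea is akin to the hidden paths of \cite{HPV} and the nested checkpoints of \cite{BPR}.

Let $S=16n^24^n$. To each binary word $w$ of length $|w|\le n-1$ assign a number $s_w\in\{1,\ldots,S\}$. For a word $w$ of length $d$ and a proper prefix $u$ of $w$, define the \emph{factor of $w$ at $u$} to be
\[
\begin{cases}
c\big(d+1-|x_{|u|+1}-s_u|\big)&\mbox{if $w$ begins with $u1$},\\[2pt]
c\big(|x_{|u|+1}-s_u|-(2n-d-1)\big)&\mbox{if $w$ begins with $u0$}.
\end{cases}
\]
Let $a_w(x)$ be the least factor of $w$, with $a_w=1$ for the empty word. It depends only on $x_1,\ldots,x_d$. Two facts follow from the definition.
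\begin{enumerate}
\item[(F1)] At most one word of each length $d$ has $a_w(x)>0$. Indeed, two such words would branch at some $u$, and $|x_{|u|+1}-s_u|$ would be both less than $d+1\le n$ and greater than $2n-d-1\ge n$.
\item[(F2)] If $a_w(x)>0$ and $w$ is a proper prefix of $v$, then the factors of $v$ at the proper prefixes of $w$ equal $1$. Indeed, each extra letter raises the argument of $c$ by one.
\end{enumerate}
For $d=n-1,n-2,\ldots,0$, define successively
\begin{equation}\label{eq:F}
\begin{split}
\chi_d(x)&=c\Big(d+2-\max_{i>d+1}|F_i(x)|\Big),\\
F_{d+1}(x)&=x_{d+1}-\sum_{|w|=d}s_w\min\{a_w(x),\chi_d(x)\},
\end{split}
\end{equation}
where an empty maximum is $0$.

Number the words $w^1,\ldots,w^T$, $T=2^n-1$, so that each $w$ comes after all words beginning with $w0$ and before all words beginning with $w1$. Write $s^t=s_{w^t}$. The last word is $1\cdots1$, of length $n-1$. Call $x$ \emph{$t$-blind} if $|x_i-s^{t'}|\ge2n$ for all $i$ and all $t'\ge t$.

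\begin{lemma}\label{lem:homeo}
The map $F$ is a bijection of $\R^n$. Both $F$ and $F^{-1}$ have Lipschitz constant at most $(1+2^nS)^n$. The zero of $F$ lies in $[1,S]^n$ and has last coordinate $s^T$.
\end{lemma}

\begin{proof}
The equation $y=F(x)$ is equivalent to
\[
y_i=x_i-f_i(x_1,\ldots,x_{i-1},y_{i+1},\ldots,y_n),\qquad i=1,\ldots,n,
\]
where each $f_i$ is $2^nS$-Lipschitz. These equations determine $y$ from $x$ in decreasing order of $i$, and $x$ from $y$ in increasing order. Induction in the same orders gives the Lipschitz bounds. For $y=0$ all $\chi_d$ equal $1$, and we find successively that $x_{d+1}=s_w$ for the word $w=1\cdots1$ of length $d$.
\end{proof}

\begin{lemma}\label{lem:blind}
For each $t$ there is a rule, depending only on $s^1,\ldots,s^t$, that gives $F(x)$ at every $t$-blind point $x$.
\end{lemma}

\begin{proof}
Let $x$ be $t$-blind. We first show that the term of $w$ in \eqref{eq:F} vanishes whenever the number of $w$ exceeds $t$. Suppose that $a_w(x)>0$ and $\chi_d(x)>0$, where $d=|w|$. The predecessor of $w$ has number at least $t$. We obtain a contradiction by showing that its hidden number is at distance less than $2n$ from a coordinate of $x$.

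If $d=n-1$, then $w=v10\cdots0$, possibly with no final zeros, where $v$ is the predecessor. The factor of $w$ at $v$ is positive, so $|x_{|v|+1}-s_v|<n$.

If $d<n-1$, then $|F_i(x)|<d+2$ for all $i>d+1$, and hence $\chi_{d'}(x)=1$ for all $d'>d$. We claim that each word $v=w0,\,w01,\,w011,\ldots$ of length at most $n-1$ satisfies
\[
a_v(x)=1,\qquad|x_{|v|+1}-s_v|<d+2.
\]
The factors of $v$ at the proper prefixes of $w$ equal $1$ by (F2). Its factor at $w$ equals $1$ by blindness. If there are earlier words in the list, then $|v|\ge d+2$, and its factors at those words equal $1$ by induction. Thus $a_v(x)=1$. By (F1) we have $F_{|v|+1}(x)=x_{|v|+1}-s_v$, which proves the claim. The last word in the list is the predecessor of $w$, and $d+2\le n$, so we have the contradiction.

In the remaining terms, blindness makes a factor at a word $u$ of number greater than $t$ equal to $0$ on the branch $u1$ and to $1$ on the branch $u0$. After these substitutions \eqref{eq:F} involves only $s^1,\ldots,s^t$.
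\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choosing one branch of every minimum, maximum and absolute value in \eqref{eq:F} gives an affine function with integer coefficients. By downward induction on $d$, its coefficients, including the constant term, are bounded by an integer $B=2^{O(n^2)}$ that does not depend on the hidden numbers. Let $\mathcal L$ be the set of all affine functions with integer coefficients in $[-2B,2B]$, and put
\[
\Gamma(x)=-\sum_{\ell\in\mathcal L}|\ell(x)|.
\]
Then $|\mathcal L|=2^{O(n^3)}$, and $\Gamma$ does not depend on the hidden numbers.

Each $F_i+\Gamma$ is concave. To see this, restrict it to a line. Where $F_i$ passes from a branch $\ell_1$ to a branch $\ell_2$, the function $\ell_1-\ell_2\in\mathcal L$ vanishes. The slope of $F_i$ rises there by at most the absolute slope of $\ell_1-\ell_2$, while the term $-|\ell_1-\ell_2|$ lowers the slope by twice that amount.

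A concave piecewise affine function is the minimum of its pieces. Hence
\[
r(x,y)=\big(F(x)+\Gamma(x)\one-y,\ \Gamma(x)\one-y\big),\qquad(x,y)\in\R^{2n},
\]
is the residual of an EVLCP with finitely many blocks and integer data bounded by $2^{O(n^3)}$. The equation $r(x,y)=(b,b')$ has the unique solution $x=F^{-1}(b-b')$, $y=\Gamma(x)\one-b'$. With Lemma \ref{lem:homeo}, this proves (i).

One evaluation of $F$ simulates an evaluation of $r$. Choose the hidden numbers independently and uniformly. By averaging, it is enough to consider a deterministic algorithm that queries $F$ at $x^1,\ldots,x^{T-1}$ and outputs $x^T$. Consider the modified run in which query $t$ is answered by the $t$-th rule of Lemma \ref{lem:blind}. In this run $x^t$ depends only on $s^1,\ldots,s^{t-1}$, so it fails to be $t$-blind with probability at most $nT\cdot4n/S$. Thus, with probability at least $1-4n^2T^2/S\ge3/4$, every $x^t$ is $t$-blind. In that event the modified and the true runs coincide, and $|x^T_n-s^T|\ge2n$. This proves (ii).
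\end{proof}

Every Jacobian of these residuals is nonsingular. The row $\mathcal W$-property asks in addition for nonsingularity when rows taken from different points are mixed. We now show that this brings the number of evaluations down to a polynomial.

\section{New localization bounds}

Throughout this section every $M\in\M$ is nonsingular. Call $F:\R^n\to\R^n$ \emph{admissible} if it satisfies the identity \eqref{eq:mv}, or equivalently if
\begin{equation}\label{eq:adm}
\lo_i(x-z)\le F_i(x)-F_i(z)\le\hi_i(x-z)\qquad\mbox{for all }x,z,i.
\end{equation}
Such a map is continuous and satisfies $\|x-z\|\le\beta\|F(x)-F(z)\|$. Its image is therefore closed, and it is open by invariance of domain. So $F$ has exactly one zero, which we again call $x^*$.

We say that $F$ has \emph{width at most $m$} if for each $i$ there are rows $b_{i1},\ldots,b_{im}\in K_i$ with
\begin{equation}\label{eq:width}
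F_i(x)\le U_i(x):=\max_{1\le l\le m}b_{il}(x-x^*)\qquad(x\in\R^n).
\end{equation}
The residual \eqref{eq:evlcp} is admissible and has width $1$, whatever $J$ is: take for $b_{i1}$ a row at which the $i$-th minimum is attained at $x^*$. If there are $k+1$ blocks, then every admissible map has width at most $k+1$, by \eqref{eq:adm}.

Let $\alpha,\beta,R$ satisfy \eqref{eq:par}, let $0<\eps\le R$, and put
\begin{equation}\label{eq:delta}
\delta=\frac{\eps}{4\beta},\qquad\rho=2\kappa R,\qquad Q=[-\rho,\rho]^n.
\end{equation}
Since $\alpha\beta\ge1$, we have $4\delta\le\alpha R$. We begin with three lemmas.

\begin{lemma}\label{lem:wit}
{\rm(i)} For every $v\ne0$ there is an $i$ with $\lo_i(v)\ge\|v\|/\beta$ or $\hi_i(v)\le-\|v\|/\beta$.

{\rm(ii)} For every $x\in\partial Q$ there are $z\in\{x,-x\}$ and an index $i$ such that
\[
\lo_i(z-y)\ge\alpha R,\qquad\hi_i(-z-y)\le-\alpha R\qquad\mbox{whenever }\|y\|\le R.
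\]
\end{lemma}

\begin{proof}
Let $t_i$ be the point of $[\lo_i(v),\hi_i(v)]$ nearest to $0$. The rows of a matrix in $\M$ can be chosen independently, so $t=Mv$ for some $M\in\M$. Hence $\|t\|\ge\|v\|/\beta$, which gives (i). Applied to $v=x$, this yields $z\in\{x,-x\}$ and $i$ with $\lo_i(z)\ge\rho/\beta=2\alpha R$. Since $|ay|\le\alpha R$ for all $a\in K_i$, (ii) follows.
\end{proof}

The next lemma is a standard consequence of Borsuk's theorem \cite[\S4]{Deimling}. That theorem states that a continuous odd map $Q\to\R^n$ with no zero on $\partial Q$ has odd degree at $0$.

\begin{lemma}\label{lem:borsuk}
Let $G:Q\to\R^n$ be continuous. Either $G$ has a zero, or $G(x)=\lambda G(-x)$ for some $x\in\partial Q$ and $\lambda>0$.
\end{lemma}

\begin{proof}
If both fail, then $G(x)-tG(-x)\ne0$ for $x\in\partial Q$ and $0\le t\le1$. So $G$ has the same degree as the odd map $G(x)-G(-x)$. This degree is nonzero, so $G$ has a zero after all.
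\end{proof}

The algorithm works with a finite set $\Hh$ of continuous functions on $Q$, with $|\Hh|\ge2$. In the case of \eqref{eq:evlcp}, these are the candidates for an active row together with its source term. For each equation $i$ the algorithm keeps a probability vector $\mu_i$ on $\Hh$. Put
\[
\theta=\frac1{20n},\qquad\varphi_h(x)=c\big(-h(x)/\delta\big),\qquad p_i(x)=\sum_{h\in\Hh}\mu_i(h)\varphi_h(x).
\]
Thus $\varphi_h(x)=0$ if $h(x)\ge0$, and $\varphi_h(x)=1$ if $h(x)\le-\delta$. The number $p_i(x)$ is the weight of the candidates that $x$ violates, made continuous in $x$.

Call $i$ \emph{heavy} at $x$ if $p_i(x)\ge\theta$, and \emph{light} at $x$ if $p_i(x)\le2\theta$. Lemma \ref{lem:borsuk}, applied to $G=p-\frac32\theta\one$, gives a point $x\in Q$ of one of the following types.
\begin{enumerate}
\item[(I)] Every $i$ is both heavy and light at $x$.
\item[(II)] $x\in\partial Q$, and every $i$ is heavy at both $x$ and $-x$, or light at both.
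\end{enumerate}

\medskip\noindent\textbf{Algorithm 3.1.} Start with every $\mu_i$ uniform. Let $\Lambda=n\ln|\Hh|$, and let $P$ be the least odd integer with $P\ge10\Lambda$. Repeat the following round until $P$ points have been recorded.
\begin{enumerate}
\item Choose a point $x$ of type (I) or (II), and set $Z=\{x\}$ or $Z=\{x,-x\}$, respectively. Query the points of $Z$.
\item \emph{Deletion.} If there are $z\in Z$ and $i$ such that $\sigma_i(z)=+1$ and $i$ is heavy at $z$, choose one such pair. Multiply each $\mu_i(h)$ by $1-\varphi_h(z)$, normalize $\mu_i$, and end the round.
\item \emph{Promotion.} Otherwise record $x$. For every $i$, multiply each $\mu_i(h)$ by
\[
1+\sum_{z\in Z:\ i\text{ is light at }z}\varphi_h(z),
\]
and normalize $\mu_i$.
\end{enumerate}
Return the coordinatewise median of the recorded points.

\medskip
A positive answer refutes the candidates that the query violates. When nothing can be refuted in this way, the row $\mathcal W$-property forces one of the true candidates to be violated, unless the query is already close to $x^*$. We do not know which one, so we promote the violated candidates of all light equations.

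\begin{lemma}\label{lem:alg}
Let $F$ be admissible and be given by a sign oracle with tolerance at most $\delta$. Suppose that for each $i$ there is $h_i\in\Hh$ such that, for all $x\in Q$,
\begin{enumerate}
\item[(a)] $h_i(x)\ge0$ whenever the oracle can answer $\sigma_i(x)=+1$;
\item[(b)] $h_i(x)\le\hi_i(x-x^*)+3\delta$.
\end{enumerate}
Then Algorithm 3.1 makes at most $14nP=O(n^2\log|\Hh|)$ queries and returns a point within $\eps$ of $x^*$.
\end{lemma}

\begin{proof}
Consider
\[
\Psi=\sum_{i=1}^n\ln\mu_i(h_i).
\]
Initially $\Psi=-\Lambda$, and always $\Psi\le0$.

In a deletion, (a) gives $\varphi_{h_i}(z)=0$. So the weight of $h_i$ stays positive and $p_i(z)<1$, and the normalization is well defined. It divides $\mu_i(h_i)$ by $1-p_i(z)\le1-\theta$. Hence $\Psi$ increases by at least $\theta$.

In a promotion, all multipliers are at least $1$, and each normalization divides by at most $1+4\theta$. Hence $\Psi$ decreases by at most $4n\theta=1/5$.

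Call a promotion \emph{bad} if its recorded point satisfies $\|x-x^*\|>\eps$. We claim that in a bad promotion there are $z'\in Z$ and $i$ such that
\begin{equation}\label{eq:claim}
i\mbox{ is light at }z'\quad\mbox{and}\quad h_i(z')\le-\delta.
\end{equation}

Suppose that $x$ has type (I). Every index is heavy and no deletion was possible, so every answer was $-1$. By \eqref{eq:adm},
\[
\lo_i(x-x^*)\le F_i(x)\le\delta\qquad\mbox{for all }i.
\]
Since $\|x-x^*\|/\beta>4\delta$, Lemma \ref{lem:wit}(i) gives an $i$ with $\hi_i(x-x^*)<-4\delta$. By (b), $h_i(x)<-\delta$, and \eqref{eq:claim} holds with $z'=x$.

Suppose that $x$ has type (II). Take $z$ and $i$ from Lemma \ref{lem:wit}(ii), with $y=x^*$. Then $F_i(z)\ge\alpha R>\delta$, so $\sigma_i(z)=+1$. No deletion was possible, so $i$ is not heavy at $z$. It is therefore light at both $z$ and $-z$. By (b),
\[
h_i(-z)\le-\alpha R+3\delta\le-\delta,
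\]
and \eqref{eq:claim} holds with $z'=-z$.

By \eqref{eq:claim}, a bad promotion multiplies some $\mu_i(h_i)$ by at least $2$ before normalization. It thus increases $\Psi$ by at least $\ln2-1/5$.

At any time, let $E$ be the number of deletions so far and $N$ the number of bad promotions. At most $P$ promotions have occurred, so
\[
\theta E+N\ln2\le\Lambda+\frac P5\le\frac{3P}{10}.
\]
This gives $E\le6nP$. The algorithm therefore stops after at most $2(6nP+P)\le14nP$ queries. It also gives $N\le3P/(10\ln2)<P/2$. More than half of the recorded points are then within $\eps$ of $x^*$ in every coordinate, and so is their median.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given only $n,m,\alpha,\beta,R,\eps$ and a sign oracle with tolerance $\eps/(4\beta)$ for an admissible map of width at most $m$, returns a point within $\eps$ of its zero after
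\[
O\big(mn^3\log(2n\kappa R/\eps)\big)
\]
queries. In particular, every EVLCP with the row $\mathcal W$-property is solved to accuracy $\eps$ with $O(n^3\log(2n\kappa R/\eps))$ sign queries to its residual, regardless of the number of blocks.
\end{theorem}

\begin{proof}
Replace $F(x)$ by $F(Rx)/(\alpha R)$ and $\eps$ by $\eps/R$. We may then assume that $\alpha=R=1$ and $\beta=\kappa$, so that $\delta\le1/4$. Put $\eta=1/\lceil n\rho/\delta\rceil$. Let $\Hh$ consist of all maxima of $m$ affine functions whose coefficients, including the constant terms, are multiples of $\eta$ in $[-2,2]$. Since $n\rho/\delta=8n\kappa^2/\eps$,
\[
\ln|\Hh|\le m(n+1)\ln\big(4\lceil8n\kappa^2/\eps\rceil+1\big).
\]

Take the rows $b_{il}$ of \eqref{eq:width}. The affine function $b_{il}(x-x^*)+2\delta$ has all its coefficients in $[-1,3/2]$. Rounding them to the nearest multiples of $\eta$ changes its values on $Q$ by at most $(n\rho+1)\eta/2\le\delta$. The maximum over $l$ of the rounded functions is an $h_i\in\Hh$ with
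\[
U_i+\delta\le h_i\le U_i+3\delta\qquad\mbox{on }Q.
\]
If $\sigma_i(x)=+1$, then $U_i(x)\ge F_i(x)\ge-\delta$, so $h_i(x)\ge0$. Also $U_i(x)\le\hi_i(x-x^*)$, because $b_{il}\in K_i$. Thus (a) and (b) hold, and Lemma \ref{lem:alg} gives the bound. For the EVLCP take $m=1$.
\end{proof}

\noindent\textbf{Remark 3.1.} The queries need not have long expansions. In the scaling of the proof, each $p_i$ is $(2n/\delta)$-Lipschitz. The point supplied by Lemma \ref{lem:borsuk} meets the conditions of its type with a margin of $\theta/2$. It can therefore be rounded to a uniform grid on $Q$ of mesh at most $\theta\delta/(2n)$, keeping boundary points on the boundary. Step 1 is then a finite search, and $O(\log(2n\kappa R/\eps))$ bits per coordinate describe a query.

\medskip
For integer data the count does not involve the condition number at all.

\begin{theorem}\label{thm:exact}
Let $\mathbf A$ have the row $\mathcal W$-property, and let all entries of all $A_j$ and $q_j$ be integers of absolute value at most $2^L$, where $L\ge1$. Given only $n$, $L$ and an exact sign oracle for $r$, a deterministic algorithm finds $x^*$ exactly after $O(n^3L)$ queries.
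\end{theorem}

\begin{proof}
Let $\Delta=n!\,2^{Ln}$. The set $\M$ is convex and contains no singular matrix, so the determinant has constant sign on it. By linearity in each row, $\det M$ is a convex combination of determinants of integer matrices in $\M$. Hence $|\det M|\ge1$, and the cofactor formula gives $\|M^{-1}\|\le\Delta$.

The point $x^*$ solves a nonsingular system formed from one active row of each equation. By Cramer's rule, its coordinates are fractions whose numerators and denominators are at most $\Delta$ in absolute value. We may therefore take
\[
\alpha=n2^L,\qquad\beta=R=\Delta,\qquad\eps=\frac1{3\Delta^2}.
\]

Let $\Hh$ be the set of affine functions with integer coefficients in $[-2^L,2^L]$, so that $\ln|\Hh|=O(nL)$. For each $i$ choose $j$ with $(A_jx^*+q_j)_i=0$, and let $h_i(x)=(A_jx+q_j)_i$. Then
\[
r_i(x)\le h_i(x)\le\hi_i(x-x^*),
\]
which gives (a) and (b). Lemma \ref{lem:alg} yields a point within $\eps$ of $x^*$ after $O(n^3L)$ queries. Distinct fractions with denominators at most $\Delta$ differ by more than $2\eps$, so this point determines $x^*$.
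\end{proof}

\noindent\textbf{Remark 3.2.} The problems of Theorem \ref{thm:lower} have order $2n$ and $L=O(n^3)$. With the row $\mathcal W$-property they would be solved by $O(n^6)$ sign queries, whereas they need at least $2^n-1$ full evaluations. The mixed rows that make the constant in \eqref{eq:eb} expensive to compute are thus essential to the bound \eqref{eq:intro}.

\medskip
If the matrices are known and only the map is hidden, the width plays no role and far fewer queries are needed. The next proof carries the balancing argument of \cite{CLY} over to the row $\mathcal W$-property.

\begin{theorem}\label{thm:known}
Given $\M$, $\alpha,\beta,R,\eps$ and a sign oracle with tolerance $\eps/(4\beta)$ for an admissible map, a point within $\eps$ of its zero can be found with at most
\[
2n\log_2\big(4\kappa R/\eps+2\big)+1
\]
queries.
\end{theorem}

\begin{proof}
Let $Y$ be the uniform grid on $[-R,R]^n$ with $\lceil\alpha R/\delta\rceil+1$ points on each axis. It contains a point $y^\circ$ with $\|y^\circ-x^*\|\le\delta/\alpha$. Define
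\[
\hat g_i(v)=(\lo_i(v)-2\delta)_+-(-\hi_i(v)-2\delta)_+,\qquad g(v)=\frac{\hat g(v)}{\max\{\delta,\|\hat g(v)\|_1\}}.
\]
The map $g$ is continuous and $\|g(v)\|_1\le1$. By Lemma \ref{lem:wit}(i), equality holds when $\|v\|\ge3\beta\delta$.

Keep a probability vector $\mu$ on $Y$, initially uniform, and put
\[
G(x)=\sum_{y\in Y}\mu(y)g(x-y).
\]
For $x\in\partial Q$, Lemma \ref{lem:wit}(ii) and $\alpha R>2\delta$ give $z\in\{x,-x\}$ and $i$ with $G_i(z)>0>G_i(-z)$. This excludes the second alternative of Lemma \ref{lem:borsuk}, so $G$ has a zero $x$. Query $x$, and multiply each $\mu(y)$ by
\[
1+\sigma(x)^Tg(x-y)\ge0.
\]
Since $G(x)=0$, the new weights again sum to $1$.

If $g_i(x-y^\circ)>0$, then $F_i(x)\ge\lo_i(x-y^\circ)-\delta>\delta$, so $\sigma_i(x)=+1$. In the same way, $g_i(x-y^\circ)<0$ forces $\sigma_i(x)=-1$. Hence $\mu(y^\circ)$ is multiplied by $1+\|g(x-y^\circ)\|_1$ and never decreases. If $\|x-x^*\|>\eps$, then
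\[
\|x-y^\circ\|>4\beta\delta-\delta/\alpha\ge3\beta\delta,
\]
and $\mu(y^\circ)$ doubles. This can happen at most $\lfloor\log_2|Y|\rfloor$ times. After $2\lfloor\log_2|Y|\rfloor+1$ queries, the coordinatewise median of the queried points is therefore within $\eps$ of $x^*$. Finally, $|Y|\le(4\kappa R/\eps+2)^n$.
\end{proof}

\section{Examples}

The following examples show the scope of the results.

\medskip\noindent\textbf{Example 4.1 (Bellman and Isaacs equations).} Let $J$ be a compact set of controls. One evaluation of \eqref{eq:evlcp} amounts to one policy improvement sweep. Under the row $\mathcal W$-property, Theorem \ref{thm:main} solves the equation with $O(n^3\log(2n\kappa R/\eps))$ sweeps. The controls need not be discretized, and the $A_j$ need not be $M$-matrices or diagonally dominant. More generally, let
\[
F(x)=\min_{j\in J}\ \max_{1\le l\le m}\,(A_{jl}x+q_{jl}),
\]
where the family $(A_{jl})$ has the row $\mathcal W$-property. This map is admissible. Fixing in each equation an index $j$ that is optimal at $x^*$ shows that its width is at most $m$. The number of queries is thus linear in the number of choices of one player and independent of the number of choices of the other.

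\medskip\noindent\textbf{Example 4.2 (Common tangents).} Let $K_1,\ldots,K_n\subset\R^n$ be compact convex sets such that any points $a_i\in K_i$, one from each, are linearly independent. The equations
\[
\min_{a\in K_i}a^Tx=1,\qquad i=1,\ldots,n,
\]
form an EVLCP with $J=K_1\times\cdots\times K_n$, and $\|x^*\|\le\beta$ by \eqref{eq:eb}. The hyperplane $a^Tx^*=1$ is the common tangent that separates all the sets from the origin; compare \cite{CGP,BFG}. A sign query asks which of the sets a proposed hyperplane separates from the origin. By Theorem \ref{thm:main}, $O(n^3\log(2n\kappa/\tau))$ such questions give $x^*$ to within $\tau\beta$ for $0<\tau\le1$, whatever the shapes of the sets.

\medskip\noindent\textbf{Example 4.3 (Nonlinear networks).} Consider the network equations of Sandberg and Willson \cite{SW},
\[
F_i(x)=f_i(x_i)+(Mx)_i-b_i=0.
\]
Let $M$ have nonnegative principal minors, and let all difference quotients of the $f_i$ lie in $[\lambda_0,\lambda_1]$ with $\lambda_0>0$. Then $F$ is admissible for the two blocks $M+\lambda_0I$ and $M+\lambda_1I$. They have the row $\mathcal W$-property, because $M+D$ is nonsingular for every positive diagonal $D$. Theorem \ref{thm:known} applies if $M$ is known, and Theorem \ref{thm:main} applies with $m=2$ if it is not.

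Such systems need not give contractions. Let $n=3$, $f_i(t)=t$ and $M=3\Pi$, where $\Pi$ is a cyclic permutation matrix. The Jacobian $I+3\Pi$ has eigenvalues with real part $-1/2$. So $x-tF(x)$ is not nonexpansive in any norm for any $t>0$.

\medskip\noindent\textbf{Example 4.4 (Contractions).} Let $f:\R^n\to[0,1]^n$ be a contraction in the maximum norm with factor $\gamma<1$. Then $F(x)=x-f(x)$ is admissible for the $2n$ blocks $I\pm\gamma\one e_l^T$, where $e_l$ is the $l$-th unit vector. We may take $\alpha=2$, $\beta=1/(1-\gamma)$ and $R=1$. Theorem \ref{thm:known} locates the fixed point with
\[
O\Big(n\log\frac{2}{(1-\gamma)\eps}\Big)
\]
queries. This recovers the bound of \cite{CLY} as the case of one particular family with the row $\mathcal W$-property.

\section{Conclusion}

Under the row $\mathcal W$-property, polynomially many signs of the residual locate the solution of the extended vertical LCP. The constant of the global error bound enters only through its logarithm, and the number of blocks does not enter at all. Without that property, a global error bound with a logarithm of polynomial size can leave exponentially many evaluations necessary.

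The upper bounds concern the number of evaluations. Our method of choosing the queries takes exponential time, and we do not obtain a polynomial-time algorithm. A polynomial-time version of Theorem \ref{thm:exact} would solve the $P$-matrix LCP, whose complexity is open \cite{MVV}. We also leave open the best exponent of $n$ in Theorem \ref{thm:main}, and whether its factor $m$ can be removed when the map is nonlinear and the matrices are unknown.

\end{document}
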